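# SpanPay: Optimal Shared Verification and Rewards for Acyclic Agent Workflows

Claude

*Autonomous unpublished manuscript*

## Abstract

A team paid on one shared verdict can be made reliable through its bonuses, its workflow and the rule that produces the verdict. We determine the exact cost of end-to-end reliability when both the rule and the bonuses are optimized. Services choose binary effort on an arbitrary acyclic workflow, checks are noiseless, and the target must hold in every approximate coarse correlated equilibrium with given positive tolerances. Although the game has no time dimension, its minimum bonus commitment equals the value of a scheduling problem on the same graph with independent exponential durations. The optimum is attained by SpanPay, which samples a fictitious schedule and inspects the services running at a random moment. No other verification rule is cheaper, including adaptive and nonmonotone rules. For a fixed workflow we give a fully polynomial randomized approximation scheme, and we characterize the feasible bonuses under every nonadaptive inspection budget. For homogeneous services with $\varepsilon\ge c\delta$ (tolerance $\varepsilon$, effort cost $c$, failure target $\delta$), a single spot check requires commitment $\Theta(\varepsilon n^3/\delta)$ on every $n$-service workflow. Under optimal verification, restructuring can save a factor of order $n/\log n$. Choosing the restructuring on general acyclic graphs is hard to approximate within any constant, assuming the Unique Games Conjecture.

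## 1 Introduction

A client who delegates a job to several services often pays them on a common verdict. The services bear hidden effort costs, depend on one another's work and optimize only approximately. The client wants to know how much must be committed to make the job reliable, and which features of the workflow determine that amount.

StructPay (Anonymous, 2026) answers these questions for workflows made of disjoint paths. Its verdict is the result of one randomly selected local check, and its reliability measure is the probability that this check passes. It derives an exact worst-equilibrium risk and shows that paid dependency cuts can reduce commitment by a factor linear in the number of services. Two problems remain.

**Problem 1: reliability of the whole job.** A client usually needs every deliverable to be correct, and workflows branch and merge. Average local reliability on paths does not determine the cost of this requirement. In fact, we show that in StructPay's homogeneous regime, cuts save at most a factor of two when the whole job must be correct and only one check is read.

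**Problem 2: the choice of verifier.** A lower bound for one verification rule may reflect a weakness of that rule. Requiring every check to pass detects all errors, but it gives a service no reason to work when another service shirks. A spot check rewards partial progress, but it rarely notices a single failure. An intrinsic cost of cooperation must be a minimum over all rules, and a rule can have exponentially many free parameters.

We solve both problems with one formula. Give service $i$ a fictitious exponential duration with mean $m_i$, and start it when its prerequisites finish. Let $\tau_i(m)$ be its expected finishing time and $\tau_*(m)$ the expected makespan. With effort costs $c_i\ge0$, tolerances $\varepsilon_i>0$ and end-to-end failure target $\delta$, the minimum commitment over all shared verdicts and all bonuses is

$$B^*=\min_{m>0}\left(\sum_{i=1}^n\sqrt{\frac{c_i\,\tau_i(m)+\varepsilon_i\,\tau_*(m)/\delta}{m_i}}\right)^{2}. \tag{1}$$

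For binary effort and noiseless checks, our contributions are:

- **Exact cost and optimal verifier.** Equation (1) holds on every acyclic workflow with heterogeneous services. An explicit audit attains it, and a near-optimal design is computable in randomized polynomial time.
- **Exact value of inspection.** We characterize the bonuses that suffice with $q$ nonadaptive checks in expectation. The inspection budget plays the role of a number of processors.
- **Organizational laws against all verifiers.** In the homogeneous regime, one order-theoretic statistic determines end-to-end commitment up to $O(\log^2 n)$. StructPay's local-risk law survives verifier optimization. Optimal restructuring of general workflows has no constant-factor approximation under the Unique Games Conjecture, unless P = NP.

## 2 Related Work

**Team production and monitoring.** The shared-outcome model goes back to Holmström (1982) and Babaioff et al. (2012). Winter (2004) studies the cost of making full effort the unique equilibrium. Hatakeyama (2026) lets the principal also choose the map from effort to success, which is the closest precedent for optimizing a verdict. Halac et al. (2024) choose a partition into monitored teams, and Camboni & Porcellacchia (2023) combine team and individual measures. These papers concern exact equilibrium behavior. Here tolerances are positive, and a dependency graph limits what any verdict can observe.

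**Contracts with imperfect responses.** We take the game, the approximate-equilibrium criterion, the commitment objective and paid cuts from StructPay (Anonymous, 2026). That paper fixes the verifier and lists general graphs and correctness of all deliverables as outside its scope. Bacchiocchi et al. (2025) treat approximate responses of a single agent. Dütting et al. (2025) obtain constant-factor guarantees in every coarse correlated equilibrium for a given submodular success function. Zhang et al. (2023) steer no-regret learners using individual payments that depend on play. Fallah & Jordan (2023) and Saig et al. (2026) design inspections together with payments, without a shared verdict on a dependency graph.

**Duality and scheduling.** Several ingredients of our proofs are classical. Dual multipliers of equilibrium constraints are read as Markov transitions by Hart & Schmeidler (1989) and Myerson (1997). Nadav & Roughgarden (2010) use duality to bound worst-case equilibria. The weighted potential of a contract game appears in Deo-Campo Vuong et al. (2024) and Dütting et al. (2025). Kulkarni & Adlakha (1986) analyze activity networks with exponential durations as Markov chains. Rewarding progress through a value function recalls Ng et al. (1999). What is new, to our knowledge, is the exact equivalence between robust contract design and such a network, together with the audit that attains it.

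## 3 Problem Setup

A directed acyclic graph $G$ has services $N=[n]$ as vertices. Write $i\preceq j$ if $i=j$ or there is a directed path from $i$ to $j$. An effort profile is the set $a\subseteq N$ of services that work. Effort choices are simultaneous.

Check $j$ has result $z_j(a)=\mathbf 1\{D_j\subseteq a\}$, where

$$\{j\}\cup\mathrm{parents}(j)\ \subseteq\ D_j\ \subseteq\ \{i:i\preceq j\}.$$

The smallest choice of $D_j$ gives StructPay's local checks. The largest lets errors propagate to all descendants. Our results are the same for every choice.

A *verifier* is any function $f:\{0,1\}^n\to[0,1]$. It is announced in advance and accepts with probability $p(a)=f(z(a))$. Any randomized or adaptive inspection procedure, run after effort is chosen, defines such a function. Every service receives its bonus $b_i\ge0$ on acceptance, so

$$u_i(a)=b_i\,p(a)-c_i\mathbf 1\{i\in a\},\qquad c_i\ge0. \tag{2}$$

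Fix tolerances $\varepsilon_i>0$. A distribution over profiles is an *approximate coarse correlated equilibrium* (CCE) if no service $i$ gains more than $\varepsilon_i$ in expectation by always working or by never working.

The client's loss is

$$\ell(a)=d_*\mathbf 1\{a\ne N\}+\sum_{j\in N}d_j\bigl(1-z_j(a)\bigr), \tag{3}$$

where $d$ is a probability vector on $N\cup\{*\}$. The case $d_*=1$ is *end-to-end loss*: the job fails unless every check passes. The case $d_*=0$ is StructPay's *local loss*.

A design $(f,b)$ is *reliable* if every approximate CCE has expected loss at most $\delta\in(0,1)$. The minimum commitment is

$$B^*=\inf\Big\{\sum_i b_i:\ (f,b)\text{ is reliable}\Big\}. \tag{4}$$

We call the target *strict* if $\delta<d_*+\min_{j\in N}d_j$. Every end-to-end target is strict. For local loss, strictness is the condition used in StructPay's heterogeneous benchmarks. Theorem 5 covers other targets and losses.

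## 4 SpanPay: Designing a Verifier and Its Contract

**The fictitious schedule.** For $m\in(0,\infty)^n$, draw independent exponential durations $X_i$ with means $m_i$. Add a terminal vertex $*$ of duration zero, with an edge from every service. Let $C_j$ be the largest total duration of a path ending at $j$, so that $C_*$ is the makespan. Define

$$\tau_j=\mathbb E\,C_j,\qquad L=\sum_{j\in N\cup\{*\}}d_j\tau_j,\qquad h_i(m)=\frac{c_i\tau_i+\varepsilon_iL/\delta}{m_i}. \tag{5}$$

Define $\bar L$ and $\bar h_i(m)$ in the same way, replacing each $\tau_j$ by the total upstream work $\bar\tau_j=\sum_{i\in N:\,i\preceq j}m_i$. Both $h$ and $\bar h$ are unchanged when $m$ is rescaled.

**The audit.** For $i\preceq j$, let $R_{ij}$ be the largest total duration of a path from $i$ to $j$, including both ends. Suppose that every prerequisite of $j$ runs as late as possible. The services running $t$ time units before $j$ finishes are

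$$A_j(X,t)=\{i\in N:\ i\preceq j,\ \ R_{ij}-X_i\le t<R_{ij}\}.$$

Take $m$ and $b>0$ with $\sigma:=\sum_i h_i(m)/b_i\le1$. Rescale $m$ so that $\sum_i\varepsilon_i/(m_ib_i)=\delta$, and set

$$\lambda_i=\frac1{m_ib_i},\qquad w_i=d_i+\lambda_ic_i,\qquad w_*=d_*. \tag{6}$$

Define a measure on sets of services by

$$\nu(A)=\sum_{j\in N\cup\{*\}}w_j\;\mathbb E\int_0^{C_j}\mathbf 1\{A_j(X,t)=A\}\,dt. \tag{7}$$

Its total mass is $\sigma$ (Appendix B). SpanPay draws $A$ with probability $\nu(A)$ and accepts exactly when all checks in $A$ pass. With the remaining probability it accepts without inspection. The *normalized audit* draws from $\nu/\sigma$ instead.

## 5 The Cost of Reliability Under Optimal Verification

**Exact commitment.** The main result describes every bonus vector that some verifier can support.

**Theorem 1 (Commitment is a scheduling value).** *Fix any acyclic workflow, costs $c_i\ge0$, tolerances $\varepsilon_i>0$ and a strict target. A bonus vector $b$ is reliable under some verifier if and only if $b>0$ and*

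$$\sum_i\frac{h_i(m)}{b_i}\le1\quad\text{for some }m>0. \tag{8}$$

*In that case it is reliable under SpanPay. Consequently,*

$$B^*=\min_{m>0}\Psi(m)^2,\qquad \Psi(m)=\sum_i\sqrt{h_i(m)}, \tag{9}$$

*and any minimizer gives optimal bonuses $b_i=\Psi(m)\sqrt{h_i(m)}$.*

**Why a schedule appears.** Duality attaches a price $\lambda_i$ to the regret of service $i$. At each stage of partial completion, the services whose prerequisites are done must together have enough priced incentive to continue. This inequality has the form of the first-step equation of a schedule in which service $i$ finishes at rate $\lambda_ib_i$. Acceptance probability must therefore rise by at least the expected cost of that schedule, and it can rise by at most one.

Two further steps make the result exact. A potential argument handles deviations toward shirking under arbitrary verifiers (Appendix C). The schedule's value function is then written as a mixture of all-pass tests, which extends the guarantee to every effort profile (Appendix B).

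**Limited inspection.** A *nonadaptive verifier with budget $q$* draws a set of checks independently of play, with expected size at most $q$. It applies any decision rule to their results. Let $B^*_q$ be the minimum commitment in this class.

**Theorem 2 (Exact inspection tradeoff).** *Under the assumptions of Theorem 1, $b$ is reliable under a nonadaptive verifier with budget $q>0$ if and only if $b>0$ and one vector $m>0$ satisfies both*

$$\sum_i\frac{h_i(m)}{b_i}\le1\qquad\text{and}\qquad\sum_i\frac{\bar h_i(m)}{b_i}\le q. \tag{10}$$

*SpanPay built from this $m$ is such a verifier.*

The first condition concerns longest paths and the second concerns total work. They correspond to the two constraints on a parallel computation with $q$ processors (Brent, 1974).

**Computation.** Problem (9) has only $n$ variables and is convex in $\log m$.

**Theorem 3 (Efficient design on a fixed workflow).** *Under the assumptions of Theorem 1, for $\gamma,\beta\in(0,1)$, a randomized algorithm returns, with probability at least $1-\beta$, a reliable design with commitment at most $(1+\gamma)B^*$. Its running time is polynomial in the input length, $1/\gamma$ and $\log(1/\beta)$. Each audit is sampled exactly in expected polynomial time. Real arithmetic and exponential or uniform draws are counted at unit cost.*

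**The commitment laws.** The *homogeneous regime* has $c_i=c$, $\varepsilon_i=\varepsilon$ and $\varepsilon\ge c\delta$, as in StructPay. The *height* of a set of services is the size of its largest subset totally ordered by $\preceq$. Let $k_j$ be the least height of a set of $j$ services, and put

$$\Gamma(G)=\sum_{j=1}^n\sqrt{k_j}.$$

The numbers $k_j$ encode the partition of Greene & Kleitman (1976). On disjoint paths, $\Gamma$ is the sum of square roots in StructPay's lower bound.

**Corollary 4 (Shape and inspection laws).** *For end-to-end loss in the homogeneous regime, every acyclic workflow and every $q\ge1$ satisfy*

$$\frac\varepsilon\delta\,\Gamma(G)^2\le B^*\le 4H_n(2+\log_2n)\,\frac\varepsilon\delta\,\Gamma(G)^2, \tag{11}$$

$$\max\Big\{B^*,\frac{\varepsilon n^3}{\delta q}\Big\}\le B^*_q\le4\Big(B^*+\frac{\varepsilon n^3}{\delta q}\Big), \tag{12}$$

*where $H_n$ is the harmonic number. Moreover, $\varepsilon n^3/\delta\le B_1^*\le2\varepsilon n^3/\delta$ on every workflow.*

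Restructuring and inspection are therefore complements for end-to-end reliability. With one check, no restructuring saves more than a factor of two. On a path, additional checks save nothing, because $\tau=\bar\tau$. Using both can save a factor of order $n/\log n$ (Section 6).

**Other losses.** Some clients tolerate partial failure or employ redundant services. Let $S_t=\{i\in N:C_i\le t\}$ be the services finished by time $t$.

**Theorem 5 (Arbitrary monotone losses).** *On any acyclic workflow, replace (3) by any nonincreasing $\ell:2^N\to[0,1]$ with $\ell(N)=0$ and $\ell(\emptyset)>\delta$. For a positive vector $e$, define*

$$B_0(e)=\inf_{m>0,\ 0\le\theta<\delta}\ \frac{\mathbb E\int_0^\infty(\ell(S_t)-\theta)_+\,dt}{\delta-\theta}\Big(\sum_i\sqrt{e_i/m_i}\Big)^2 .$$

*Then $B_0(\varepsilon)\le B^*\le B_0(\varepsilon+c)$. The bounds agree when $c=0$ and are within a factor of two when all $c_i\le\varepsilon_i$.*

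**Corollary 6 (The local-risk law holds against all verifiers).** *Suppose the workflow consists of $s$ disjoint paths, $d_j=1/n$, $\varepsilon_i=\varepsilon$ and $\delta\le1/4$. Then $B^*\ge\varepsilon n^3/(32\pi\delta s)$.*

In the homogeneous regime, StructPay achieves $5\varepsilon n^3/(\delta s)$ on balanced paths. No verifier can improve that law by more than a constant factor.

**Choosing the organization.** A cut makes a service a root by deleting its incoming edges, at price $\rho$. Joint design minimizes $\rho|U|+B^*(G_U)$ over sets $U$ of cut services, where $G_U$ is the resulting workflow.

**Theorem 7 (Hardness of restructuring).** *Assuming the Unique Games Conjecture, joint design on acyclic workflows is NP-hard to approximate within any constant factor. This holds for end-to-end loss with $c_i=1$ and $\varepsilon_i=\delta=1/2$.*

The proof combines (11) with a theorem of Svensson (2012). A proof of the conjecture has been announced (OpenAI, 2026), but we keep it as a hypothesis.

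## 6 Solved Workflows

### 6.1 End-to-end reliability

**Proposition 8 (Closed forms).** *Take end-to-end loss, $c_i=c$ and $\varepsilon_i=\varepsilon$. A single path and a workflow without edges have respective commitments*

$$B^*_{\rm path}=\frac{n^2c}{1-(1+c\delta/\varepsilon)^{-1/n}},\qquad B^*_{\rm split}=n^2\Big(c+\frac{\varepsilon H_n}{\delta}\Big), \tag{13}$$

*with $B^*_{\rm path}=\varepsilon n^3/\delta$ at $c=0$. If $\varepsilon\ge c\delta$, every acyclic workflow has $\varepsilon n^2H_n/\delta\le B^*\le2\varepsilon n^3/\delta$, and the cheapest division into $s$ paths costs $\Theta\big((\varepsilon/\delta)\,n^2(n/s+\log n)\big)$.*

For $c>0$, both expressions in (13) tend to $n^2c$ as $\varepsilon\to0$. The path is within a factor of two of this limit exactly when $\varepsilon\le c\delta/(2^n-1)$. Under any verifier, a long pipeline needs exponentially precise agents to approach its limiting price.

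Table 1: **End-to-end commitment** in units of $\varepsilon/\delta$, at $c=0$. Each entry changes by at most a factor of two for $0\le c\le\varepsilon/\delta$.

| Workflow | One check | Optimal verifier |
|---|---|---|
| One path | $n^3$ | $n^3$ |
| $s$ balanced paths | $n^3$ | $\Theta(n^3/s+n^2\log n)$ |
| No dependencies | $n^3$ | $n^2H_n$ |

### 6.2 When a spot check is optimal

Suppose each service has at most one parent, the loss is local and the target is strict. Then $w_*=0$ and the ancestors of each service form a path, so SpanPay reads at most one check. A spot check with optimized sampling weights is thus optimal among all verifiers. This case includes StructPay's workflow family.

StructPay's two-service path gives a numerical comparison. It has $c_i=1$, $d_i=1/2$, $\varepsilon_i=1/20$ and $\delta=1/10$. With $m=(1,r)$,

$$h_1=\frac32+\frac r4,\qquad h_2=\frac54+\frac{3}{2r}.$$

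At $r=\sqrt6$, the feasible choice $b=2h$ reproduces that paper's optimal bonuses, with total $11/2+\sqrt6\approx7.9495$. At $r=5/2$ we obtain $\Psi^2<7.941$. The small gain comes from letting sampling weights differ from loss weights.

## 7 Scope and Outlook

All services are paid on the same verdict, and this restriction matters. With $c=0$ and equal tolerances, paying each service on its own check achieves an end-to-end target with commitment $\varepsilon n^2/\delta$ on every acyclic workflow. The makespan factor is a cost of sharing the verdict. We also assume binary effort, public parameters, noiseless checks and participation.

The lower bounds concern the worst approximate CCE and do not predict that a particular learning algorithm reaches it. Theorem 1 includes adaptive verifiers, whereas Theorem 2 does not. For nonstrict targets with positive costs, Theorem 5 gives bounds only. Noisy checks, adaptive inspection budgets and several verdicts remain open.

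## 8 Conclusion

On every acyclic workflow in this model, the least commitment that guarantees end-to-end reliability under a shared verdict is the value of a stochastic scheduling problem. The same schedule yields the optimal bonuses and the optimal audit. It also identifies when additional inspection and dependency cuts lower the cost of cooperation.

## Reproducibility Statement

The paper reports no experiments. The appendices prove all results from standard tools and the theorem of Svensson (2012), which is stated in Appendix G.

## AI Use Statement

An AI system developed the results and wrote this manuscript. The proofs have not been machine-checked.

## A Notation and Proof Roadmap

Appendix B proves sufficiency in Theorems 1 and 2, and Appendix C proves necessity. Appendix D proves Theorem 3. Appendix E proves Corollary 4 and Proposition 8. Appendix F treats general losses, and Appendix G proves hardness.

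Write $a+i=a\cup\{i\}$ and $a-i=a\setminus\{i\}$. An *ideal* is a set $S\subseteq N$ containing all ancestors of its members. A service outside $S$ is *ready* if all its parents lie in $S$, and *blocked* otherwise. By convention, $*\notin S$ means $S\ne N$. For an ideal, $z_j(S)=\mathbf 1\{j\in S\}$, so the loss (3) equals $\sum_{j\notin S}d_j$.

Fix $m>0$. Let $C_j^S$ be the value of $C_j$ after the durations in $S$ are set to zero, and let $S_t^S=\{i\in N:C_i^S\le t\}$. For functions $g,\varphi$ on ideals with $\varphi(N)=0$, define

$$\mathcal Ag(S)=\sum_{i\text{ ready at }S}\frac{g(S+i)-g(S)}{m_i},\qquad V_\varphi(S)=\mathbb E\int_0^\infty\varphi(S^S_t)\,dt.$$

**Lemma 9 (Schedule comparison).** *We have $\mathcal AV_\varphi=-\varphi$. If $\mathcal Ag\ge\varphi$ on all ideals, then $g(N)-g(\emptyset)\ge V_\varphi(\emptyset)$.*

*Proof.* The identity is trivial at $N$. For $S\ne N$, let $\Lambda=\sum_{i\text{ ready}}1/m_i$. The first completion takes expected time $1/\Lambda$ and is that of $i$ with probability $1/(m_i\Lambda)$. Memorylessness gives

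$$V_\varphi(S)=\frac{\varphi(S)}\Lambda+\sum_{i\text{ ready}}\frac{V_\varphi(S+i)}{m_i\Lambda},$$

which is the identity.

If $\mathcal Ag\ge\varphi$, then $\mathcal A(g+V_\varphi)\ge0$. At each $S\ne N$, adding some ready service therefore does not decrease $g+V_\varphi$. Follow such additions from $\emptyset$ to $N$ and use $V_\varphi(N)=0$. □

For $\varphi(S)=\sum_{j\notin S}w_j$ we write $V_w$. Explicitly,

$$V_w(S)=\sum_{j\in N\cup\{*\}}w_j\,\mathbb E\,C_j^S. \tag{14}$$

## B Reliability of the Audit

**Lemma 10 (The audit represents the value function).** *For every ideal $S$, $\ \nu(\{A:A\not\subseteq S\})=V_w(S)$.*

*Proof.* Fix $X$ and $j$. A directed path that leaves an ideal never returns to it. Hence

$$C_j^S=\max\{R_{ij}:i\in N\setminus S,\ i\preceq j\},$$

where an empty maximum is zero. We claim that, for $t\ge0$, $A_j(X,t)\not\subseteq S$ if and only if $t<C_j^S$.

If $i\in A_j(X,t)\setminus S$, then $t<R_{ij}\le C_j^S$.

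Conversely, suppose $t<R_{ij}$ for some service $i\notin S$. Follow a longest path from $i$ to $j$. Each of its suffixes is also longest, so consecutive vertices $k,k'$ satisfy $R_{kj}-X_k=R_{k'j}$. The intervals $[R_{kj}-X_k,R_{kj})$ along the path thus partition $[0,R_{ij})$. One of them contains $t$. Its vertex $k$ is a service, since $X_*=0$, and $k\notin S$, since $k\succeq i$. This proves the claim.

Integrate over $t\in[0,C_j)$, using $C_j^S\le C_j$. Then take expectations and sum with weights $w_j$. □

**Mass and inspection count.** By (5), (6) and $\sum_i\lambda_i\varepsilon_i=\delta$, the mass of $\nu$ is

$$\sum_jw_j\tau_j=L+\sum_i\lambda_ic_i\tau_i=\sum_i\frac{c_i\tau_i+\varepsilon_iL/\delta}{m_ib_i}=\sigma .$$

A service $i\preceq j$ belongs to $A_j(X,t)$ on a subinterval of $[0,C_j)$ of length $X_i$. By the same calculation, the expected number of checks is

$$\sum_jw_j\bar\tau_j=\sum_i\bar h_i(m)/b_i. \tag{15}$$

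**Incentives.** The acceptance probability is

$$p(a)=1-\sigma+\sum_A\nu(A)\,\mathbf 1\Big\{\bigcup_{i\in A}D_i\subseteq a\Big\}.$$

Each indicator is nondecreasing and supermodular in $a$, so $p$ has both properties. On ideals, Lemma 10 gives $p(S)=1-V_w(S)$.

Take any profile $a$, and let $S$ be the largest ideal contained in it. Write $\Delta_i(a)=u_i(a+i)-u_i(a)$. There are three cases.

- If $i\in S$, then $\Delta_i(a)=0$.
- If $i$ is blocked at $S$, monotonicity gives $\Delta_i(a)\ge-c_i$.
- If $i$ is ready at $S$, then $i\notin a$ by maximality of $S$. Supermodularity gives $\Delta_i(a)\ge b_i\,[V_w(S)-V_w(S+i)]-c_i$.

Multiply by $\lambda_i=1/(m_ib_i)$ and sum. Lemma 9 yields

$$\sum_i\lambda_i\Delta_i(a)\ \ge\ \sum_{j\notin S}w_j-\sum_{i\in N\setminus S}\lambda_ic_i\ =\ \ell(S)\ \ge\ \ell(a). \tag{16}$$

In an approximate CCE, $\mathbb E\Delta_i\le\varepsilon_i$. Hence $\mathbb E\ell\le\sum_i\lambda_i\varepsilon_i=\delta$. Together with (15), this proves sufficiency in Theorems 1 and 2.

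Normalizing the audit multiplies every increment of $p$ by $1/\sigma\ge1$. These increments are nonnegative, so (16) also holds for the normalized audit.

Since (16) holds at each profile, it also applies to repeated play. Along any sequence of profiles, cumulative loss is at most the $\lambda$-weighted sum of external regrets.

## C Lower Bound Against Every Verifier

### C.1 Reduction to ideals

The following lemma needs neither strictness nor monotonicity of the verifier.

Fix a reliable design and let $P=\{i:b_i>0\}$. For $a\subseteq P$, define the potential

$$\Phi(a)=p(a)-\sum_{i\in a}c_i/b_i.$$

A deviation by $i\in P$ changes its utility by $b_i$ times the change in $\Phi$. For each ideal $S$, choose $a_S$ maximizing $\Phi$ over subsets of $S\cap P$, and put $F(S)=\Phi(a_S)$. The function $F$ is nondecreasing.

**Lemma 11 (Dual certificate).** *Let $\ell$ be nonincreasing with $\ell(N)=0$. Then $\ell(a_N)\le\delta$. There are $\theta\ge0$ and $\lambda\ge0$ with $\theta+\sum_i\lambda_i\varepsilon_i\le\delta$ such that every ideal $S$ satisfies*

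$$\ell(S)\le\theta+\sum_{i\text{ ready}}\lambda_ib_i\,[F(S+i)-F(S)]-\sum_{i\text{ blocked}}\lambda_ic_i. \tag{17}$$

*Proof.* We bound all deviation gains at $a_S$. No service gains by switching off, because $a_S$ maximizes $\Phi$ over a family closed under removal. For switching on, there are three cases.

- A service $i\in S$ gains at most zero. This follows from maximality if $b_i>0$, and from $c_i\ge0$ if $b_i=0$.
- A ready service gains at most $b_i[F(S+i)-F(S)]$. If $b_i>0$, this holds because $a_S+i\subseteq(S+i)\cap P$. If $b_i=0$, the gain is $-c_i\le0$.
- A blocked service gains exactly $-c_i$, because its effort changes no check. Its own check still fails, since a parent lies outside $S$. Checks of members of $S$ do not involve $i$. Every other check $j$ fails, since $j\notin a_S+i$.

Call these upper bounds $\widehat\Delta_i(S)$. Consider the linear program over distributions $\mu$ on ideals

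$$\max\ \mathbb E_\mu\ell(S)\quad\text{subject to}\quad \mathbb E_\mu\widehat\Delta_i(S)\le\varepsilon_i\ \text{ for all } i .$$

If $\mu$ is feasible, drawing $S\sim\mu$ and playing $a_S$ is an approximate CCE. Its loss is at least $\mathbb E_\mu\ell(S)$, since $a_S\subseteq S$. The program's value is therefore at most $\delta$. The point mass on $N$ is feasible, which also gives $\ell(a_N)\le\delta$.

Strong duality supplies $\theta\in\mathbb R$ and $\lambda\ge0$ satisfying (17) and $\theta+\sum_i\lambda_i\varepsilon_i\le\delta$. At $S=N$, (17) gives $\theta\ge0$. □

### C.2 Necessity in Theorem 1

Assume the target is strict, so that $\ell(a)>\delta$ whenever $a\ne N$. Lemma 11 gives $a_N=N$, and hence $b>0$. Define

$$g(S)=F(S)+\sum_{i\in S}c_i/b_i .$$

Then $g(N)-g(\emptyset)=p(N)-p(\emptyset)\le1$.

The set $S_i=\{j\in N:j\not\succeq i\}$ is an ideal whose only ready service is $i$. Since $\ell(S_i)>\delta\ge\theta$, inequality (17) forces $\lambda_i>0$. In particular, $\theta<\delta$.

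For $S\ne N$, strictness gives $\ell(S)-\theta\ge(1-\theta/\delta)\,\ell(S)$. After dividing $\lambda$ by $1-\theta/\delta$, inequality (17) therefore holds with $\theta=0$, and $\sum_i\lambda_i\varepsilon_i\le\delta$.

Set $m_i=1/(\lambda_ib_i)$ and define $w$ by (6). In terms of $g$, inequality (17) becomes

$$\mathcal Ag(S)\ge\sum_{j\notin S}w_j. \tag{18}$$

Lemma 9 and (14) now give

$$1\ge V_w(\emptyset)=L+\sum_i\lambda_ic_i\tau_i\ge\sum_i\lambda_i\Big(c_i\tau_i+\frac{\varepsilon_iL}\delta\Big)=\sum_i\frac{h_i(m)}{b_i}.$$

This proves (8). By Cauchy–Schwarz, (8) implies $\sum_ib_i\ge\Psi(m)^2$. Equality holds at $b_i=\Psi(m)\sqrt{h_i(m)}$, which satisfies (8).

It remains to show that the minimum is attained. Normalize $\max_im_i=1$. If $m_k=1$, then $L\ge d_*+d_k>\delta$, so $h_i\ge\varepsilon_i/m_i$ for all $i$. Also

$$\Psi(\mathbf 1)^2\le W:=n^3\max_i(c_i+\varepsilon_i/\delta).$$

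The minimization can thus be restricted to the compact box

$$\varepsilon_i/W\le m_i\le1, \tag{19}$$

on which $\Psi$ is continuous. □

### C.3 Necessity in Theorem 2

Keep the same $m$, $w$ and $g$. Let $\pi_i$ be the probability that the nonadaptive verifier reads check $i$. At $S_i$, inequality (18) says

$$g(S_i+i)-g(S_i)\ge m_i\sum_{j\succeq i}w_j>c_i/b_i,$$

where the sum includes $j=*$. The strict inequality uses $\ell(S_i)>0$. Thus $F(S_i+i)>F(S_i)$, so the profile $a'=a_{S_i+i}$ contains $i$.

No proper descendant of $i$ works in $a'$. Removing $i$ from $a'$ can therefore change only check $i$. Since $F(S_i)\ge\Phi(a'-i)$,

$$g(S_i+i)-g(S_i)\le p(a')-p(a'-i)\le\pi_i .$$

Summing over $i$ gives

$$q\ge\sum_jw_j\bar\tau_j=\bar L+\sum_i\lambda_ic_i\bar\tau_i\ge\sum_i\frac{\bar h_i(m)}{b_i}.\qquad\square$$

## D Computing and Sampling the Design

**Convexity.** Write $m_i=e^{x_i}$ and $X_i=m_iE_i$, where the $E_i$ are standard exponentials. Log-convexity in $x$ is preserved by sums, maxima, expectations, positive powers and multiplication by $e^{-x_i}$. Hence $\log\Psi(e^x)$ is convex. It is also 1-Lipschitz in the maximum norm, because each $\tau_j$ is monotone and homogeneous of degree one. Both facts remain true when expectations are replaced by sample averages.

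**Uniform estimation.** Let $\eta=\gamma/20$. Draw $M$ independent copies of $(E_i)$, and let $\hat\tau_j(m)$ be the sample average of $C_j$.

For $m\in[0,1]^n$ we have $0\le C_j\le Z:=\sum_iE_i$, and $\mathbb EZ^r\le r!\,n^r$. Bernstein's inequality gives

$$\Pr\big(|\hat\tau_j(m)-\tau_j(m)|>\eta\big)\le2e^{-\Omega(M\eta^2/n^2)}.$$

Take a grid on $[0,1]^n$ with mesh $1/\lceil n/\eta\rceil$. By a union bound,

$$M=O\big(n^2\eta^{-2}(n\log(n/\eta)+\log(1/\beta))\big)$$

samples make the error at most $\eta$ for all $j$ and all grid points, with probability at least $1-\beta$. Condition on this event.

Both functions are monotone, and $\tau_j$ varies by at most $\eta$ on a grid cell. The error is therefore at most $2\eta$ on the whole cube. Both functions are homogeneous and depend only on $(m_i)_{i\preceq j}$, and $\tau_j\ge\max_{i\preceq j}m_i$. It follows that $|\hat\tau_j-\tau_j|\le2\eta\,\tau_j$ for all $m>0$. The resulting estimates $\hat h_i$ and $\hat\Psi^2$ obey the same relative error bound.

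**Optimization.** In the variables $x$, the box (19) has diameter polynomial in the input length. Projected subgradient descent on $\log\hat\Psi$ finds, in polynomial time, an $m$ whose value $\hat\Psi(m)^2$ is within a factor $1+\eta$ of the minimum on the box. Return

$$b_i=\frac{\hat\Psi(m)\sqrt{\hat h_i(m)}}{1-2\eta}$$

with the normalized audit. Then $\sum_ih_i/b_i\le1$, so the design is reliable. Its commitment is at most

$$\frac{(1+\eta)(1+2\eta)}{1-2\eta}B^*\le(1+\gamma)B^*.$$

**Exact sampling.** The weights (6) require only $m$, $b$ and the input. The normalized audit is sampled as follows.

1. Choose a pair $(k,j)$, with $k\in N$ and $k\preceq j$, with probability proportional to $w_jm_k$.
2. Draw $X$, replacing $X_k$ by a sum of two independent exponentials of mean $m_k$.
3. Keep $(j,X)$ with probability $C_j/\sum_{i\preceq j}X_i$. Otherwise restart.
4. Draw $t$ uniformly from $[0,C_j)$ and inspect $A_j(X,t)$.

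Step 2 multiplies the density of $X$ by $X_k/m_k$. Relative to the original law of $X$, the proposal $(j,X)$ thus has density proportional to $w_j\sum_{i\preceq j}X_i$. After step 3 the density is proportional to $w_jC_j$, so step 4 samples $\nu/\sigma$. Step 3 succeeds with probability at least $1/n$, since $C_j\ge\max_{i\preceq j}X_i$. This proves Theorem 3. □

## E Commitment Laws and Closed Forms

Throughout this appendix, loss is end-to-end and services have equal parameters. Define

$$K(G)=\min_{m>0}\ \tau_*(m)\Big(\sum_im_i^{-1/2}\Big)^2 .$$

The minimum exists by Theorem 1 with $c=0$. If $\varepsilon\ge c\delta$, then $\tau_i\le\tau_*$ gives

$$(\varepsilon/\delta)K\le B^*\le2(\varepsilon/\delta)K. \tag{20}$$

### E.1 The shape law

Normalize $\tau_*(m)=1$. A totally ordered set lies on a directed path, so its total mean duration is at most one. The $j$ services with the largest means contain a totally ordered set of size $k_j$. The $j$-th largest mean is therefore at most $1/k_j$, which gives $K\ge\Gamma^2$.

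For the upper bound, let $F_r$ be a largest set of height at most $2^r$, for $0\le r\le\lceil\log_2n\rceil$. The last of these sets is $N$. Let $r(i)$ be the least $r$ with $i\in F_r$, and set $m_i=2^{-r(i)}$.

Each value of $r$ contributes at most one to the total mean duration of a path. Since $\mathbb E\max_iE_i=H_n$, we get $\tau_*\le H_n(2+\log_2n)$.

At least $j$ services have $r(i)\le\lceil\log_2k_j\rceil$. The $j$-th smallest value of $1/m_i$ is thus at most $2k_j$. Hence $K\le2H_n(2+\log_2n)\Gamma^2$, and (20) gives (11).

### E.2 The inspection law

Clearly $B_q^*\ge B^*$. The second condition in (10), Cauchy–Schwarz and Jensen's inequality give

$$\sum_ib_i\ge\frac{\varepsilon}{\delta q}\Big(\sum_im_i\Big)\Big(\sum_im_i^{-1/2}\Big)^2\ge\frac{\varepsilon n^3}{\delta q}.$$

For the upper bound, suppose $\tau_*(m)\le1$ and $\sum_im_i\le q$. Then

$$b_i=(c+\varepsilon/\delta)\,m_i^{-1/2}\sum_km_k^{-1/2}$$

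satisfies (10). Take a minimizer $m^0$ for $K$ with $\tau_*(m^0)=1$, and put $m_i=\min\{m_i^0,q/n\}$. Then $\sum_im_i^{-1/2}\le\sqrt K+\sqrt{n^3/q}$. The commitment is at most $4(\varepsilon/\delta)(K+n^3/q)$, and (20) gives (12).

For $q=1$, the choice $m_i=1/n$ gives $B_1^*\le(c+\varepsilon/\delta)n^3$. This completes Corollary 4 and gives the one-check column of Table 1. □

### E.3 Proof of Proposition 8

**A path.** Here $\tau_i=m_1+\dots+m_i$ and $\tau_*=\tau_n$. If $c=0$, Jensen's inequality shows that equal means are optimal, with value $\varepsilon n^3/\delta$.

For $c>0$, put $\tau_0=0$, $Y_i=c\tau_i+\varepsilon\tau_n/\delta$ and $y_i=\ln(Y_i/Y_{i-1})$. Then

$$h_i=\frac{c}{1-e^{-y_i}},\qquad\sum_iy_i=\ln(1+c\delta/\varepsilon).$$

Every positive vector $y$ with this sum arises from some $m$. The function $(1-e^{-y})^{-1/2}$ is convex, being a power series in $e^{-y}$ with nonnegative coefficients. Equal $y_i$ therefore minimize $\Psi$, which gives the first formula.

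**No edges.** The function $\log\Psi(e^x)$ is convex and symmetric, so equal means are optimal. At $m=\mathbf 1$ we have $\tau_i=1$ and $\tau_*=H_n$, which gives the second formula.

**General bounds.** Every workflow satisfies $\max_iX_i\le C_*\le\sum_iX_i$. The two cases above, at $c=0$, give $n^2H_n\le K\le n^3$. Now apply (20).

**Several paths.** On $s$ disjoint paths, $k_j\ge j/s$. Hence $K\ge\Gamma^2\ge4n^3/(9s)$, and also $K\ge n^2H_n$.

For balanced paths take $m=\mathbf 1$. Since $\mathbb Ee^{E_i/2}=2$,

$$\tau_*\le2\ln\mathbb Ee^{C_*/2}\le2\ln s+2\lceil n/s\rceil\ln2 .$$

Thus $K=O(n^2(n/s+\log n))$, which matches the lower bounds. □

## F Arbitrary Monotone Losses

Write $\varphi=(\ell-\theta)_+$ and $J=V_\varphi(\emptyset)$. Then $J$ is the expected integral in Theorem 5.

### F.1 Proof of Theorem 5

**Lower bound.** Apply Lemma 11 to a reliable design. If $\theta=\delta$, then $\lambda=0$, and (17) contradicts $\ell(\emptyset)>\delta$. So $\theta<\delta$.

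For $\eta>0$, set $1/m_i=\lambda_ib_i+\eta$. Since $F$ is nondecreasing, $\mathcal AF\ge0$, and (17) implies $\mathcal AF\ge\varphi$. Lemma 9 gives $J\le F(N)-F(\emptyset)\le1$. Letting $\eta\to0$ and applying Cauchy–Schwarz,

$$B_0(\varepsilon)\le\frac{\big(\sum_i\sqrt{\varepsilon_i\lambda_ib_i}\big)^2}{\delta-\theta}\le\frac{\sum_i\lambda_i\varepsilon_i}{\delta-\theta}\sum_ib_i\le\sum_ib_i .$$

**Upper bound.** Fix $m>0$ and $0\le\theta<\delta$, so that $J>0$. The largest ideal inside $a$ is

$$I(a)=\{j\in N:z_i(a)=1\text{ for all }i\preceq j\},$$

which the verifier can compute from the checks. Using the same durations for different starting ideals shows that $V_\varphi$ is nonincreasing. Hence $p(a)=1-V_\varphi(I(a))/J$ defines a verifier, and it is nondecreasing in $a$.

For $b>0$, set $\lambda_i=J/(m_ib_i)$. Every service has $\Delta_i(a)+c_i\ge0$. A service ready at $I(a)$ is outside $a$ and satisfies $I(a+i)\supseteq I(a)+i$. Lemma 9 therefore gives

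$$\sum_i\lambda_i\big(\Delta_i(a)+c_i\big)\ge\varphi(I(a))\ge\ell(a)-\theta .$$

Every approximate CCE thus has loss at most $\theta+J\sum_i(\varepsilon_i+c_i)/(m_ib_i)$.

Put $v_i=\sqrt{(\varepsilon_i+c_i)/m_i}$ and $b_i=Jv_i\sum_kv_k/(\delta-\theta)$. The loss bound becomes $\delta$, and the commitment is $J(\sum_iv_i)^2/(\delta-\theta)$. Take the infimum over $m$ and $\theta$. The last assertion of the theorem holds because $B_0$ is monotone and homogeneous of degree one. □

### F.2 Proof of Corollary 6

Fix $m$ and $\theta<\delta\le1/4$. Let $T$ be the first time at which at least $n/2$ services have finished. Before $T$ we have $\ell(S_t)-\theta\ge1/4$, so $J\ge\mathbb ET/4$.

Suppose $n_k$ services of path $k$ have finished at time $T$. Their durations sum to at most $T$. By convexity, their values $X_i^{-1/2}$ sum to at least $n_k^{3/2}T^{-1/2}$. Summing over the $s$ paths and using convexity again,

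$$Y:=\sum_iX_i^{-1/2}\ge\frac{(n/2)^{3/2}}{\sqrt{sT}} .$$

An exponential variable satisfies $\mathbb EX_i^{-1/2}=\sqrt{\pi/m_i}$. Jensen's inequality now gives

$$\mathbb ET\ge\frac{n^3}{8s}\,\mathbb E\,Y^{-2}\ge\frac{n^3}{8\pi s\,\big(\sum_im_i^{-1/2}\big)^2}.$$

Substituting into $B_0(\varepsilon)$ yields $B^*\ge\varepsilon n^3/(32\pi\delta s)$. □

## G Hardness of Restructuring

We use Theorem 1.1 of Svensson (2012) in the following form. Assume the Unique Games Conjecture, and fix an integer $k\ge2$ and $\eta>0$. It is NP-hard to distinguish between two cases for an acyclic graph on $n$ vertices:

- **Yes:** deleting some set of at most $(1/k+\eta)n$ vertices leaves no path with $k$ vertices.
- **No:** every set of at least $\eta n$ vertices induces a subgraph containing a path with at least $n^{1-\eta}$ vertices.

Take $k\ge4$ and $\eta=1/k$. Use the graph as the workflow, with $c_i=1$, $\varepsilon_i=\delta=1/2$ and $\rho=\lceil n^{3/2}\rceil$. These parameters lie in the homogeneous regime, so $\Gamma^2\le K\le B^*\le2K$ after any set of cuts.

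**Yes case.** Cut the services in the deletion set. A cut service can appear only at the start of a path, so every remaining path has at most $k$ vertices. With $m=\mathbf 1$, this gives $K\le n^2kH_n$. The joint cost is at most

$$\frac{2n}k\,\rho+2n^2kH_n=\Big(\frac2k+o(1)\Big)n^{5/2}.$$

**No case.** If $|U|\ge n/2$, the cut fees alone are at least $n^{5/2}/2$.

Otherwise, every set of at least $3n/4$ services contains at least $n/4$ uncut services. All edges among uncut services survive, so these services contain a path with at least $n^{3/4}$ vertices. Thus $k_j(G_U)\ge n^{3/4}$ for all $j\ge3n/4$, and

$$B^*(G_U)\ge\Gamma(G_U)^2\ge n^{11/4}/16 .$$

For large $n$, every joint design therefore costs at least $n^{5/2}/2$.

Instances of bounded size can be decided directly. The ratio between the two cases is at least $k/4-o(1)$, and $k$ is an arbitrary constant. This proves Theorem 7. □
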